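\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{question}[proposition]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\br}{\bar\rho}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Crystallization for High Gaussian Minima]{Crystallization of the Optimal Measure for High Minima of Fractional Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
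\subjclass[2020]{60G15, 60G22, 60F10, 35R11}
\begin{abstract}
The large deviations of a high Gaussian minimum are governed by a probability measure of least energy. We study the fine structure of this measure for fractional Gaussian noise with lag $h$ on long intervals. For $H<1/2$ it has a positive density, and its local limits far from the endpoints are uniform. For every $H>1/2$ these limits are $h$-periodic and, except possibly at the center of the interval, never uniform. Moreover, for $H>1/2$ and outside a bounded number of dyadic ranges of the distance to the endpoints, the measure is locally close to a periodic measure with a bounded number of atoms per period. If $H>1/2$ is close enough to $1/2$, there is one atom per period, and along a sequence of lengths the entire mass concentrates on a single lattice.
\end{abstract}
\maketitle

\section{Introduction}
Let $B_H$ be fractional Brownian motion and let $X(t)=B_H(t+h)-B_H(t)$ be fractional Gaussian noise. By self-similarity we take $h=1$, so that $X$ has covariance function
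\[
\Gamma(t)=\tfrac12\left(|t+1|^{2H}-2|t|^{2H}+|t-1|^{2H}\right).
\]
A general theorem of \cite{AMS} gives
\[
\lim_{u\to\infty}\frac1{u^2}\log P\Big(\min_{t\in[0,L]}X(t)>u\Big)=-\frac1{2\sigma_*^2},
\]
where
\begin{equation}\label{eq:opt}
\sigma_*^2=\min_{\mu}\iint\Gamma(t-s)\,\mu(ds)\,\mu(dt)
\end{equation}
and $\mu$ ranges over probability measures on $[0,L]$. The spectral density of $X$ is positive almost everywhere, so the minimizer $\mu_L$ is unique, and hence symmetric about $L/2$. This \emph{optimal measure} determines the rate and the most likely path. It also describes where the minimum is attained; see \cite{WCS,HN} for precise statements.

For a class of smooth processes the optimal measure has finite support \cite{CS}. Nonsmooth processes are treated in \cite{WCS,HN,DHN}, where the finer tail asymptotics depend on the geometry of the optimal measure, and numerical methods appear in \cite{PZ}. Selk \cite{Selk} considered fractional Gaussian noise with $H\ge1/2$. Under hypotheses that he checks numerically, he found two atoms for $L\le1$ and three equally spaced atoms for $L=2$. He asked what the measure is on longer intervals, of integer or noninteger length \cite[Questions 4.4 and 4.5]{Selk}.

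We address these questions as $L\to\infty$. Put $\beta=H-1/2$, and let $f_L$ be the probability density on $(0,L)$ proportional to $(t(L-t))^{-\beta}$. On the scale $L$, the measure $\mu_L$ is close to this Beta law. That much is expected from the discrete theory \cite{Aden} and from the role of Riesz equilibrium measures in persistence problems \cite{FFM}. Our subject is the scale of the lag. We study
\[
\mu_{L,t}=\frac{\mu_L(t+\cdot)}{f_L(t)}\qquad\text{as}\quad d(t):=\min(t,L-t)\to\infty .
\]
Measures on $\R$ carry the vague topology, for which we fix a metric $\dist$. Let $\cP$ be the set of $1$-periodic measures with unit mass per period. Let $\cK_N\subset\cP$ consist of those supported on at most $N$ points per period.

The article has four results. First, if $H<1/2$, then $\mu_L$ has a positive density for every $L$, and $\mu_{L,t}$ tends to Lebesgue measure as $d(t)\to\infty$ (Theorem \ref{thm:fluid}). Second, if $H>1/2$, then every such limit is periodic, and it is not Lebesgue measure when $t/L$ stays away from $1/2$ (Theorem \ref{thm:order}). Third, for every $H>1/2$ the measure crystallizes (Theorem \ref{thm:crystal}): there is $N=N(H)$ such that
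\[
\dist(\mu_{L,t},\cK_N)\le\varepsilon\quad\text{for all }t\in[1,L/2]\text{ outside }m\text{ dyadic intervals},
\]
where $m$ depends on $H$ and $\varepsilon$ but not on $L$. Fourth, if $H>1/2$ is close enough to $1/2$, then $N=1$, there are no exceptions in the range $1\ll t\ll L$, and along some sequence of lengths the whole of $\mu_L$ concentrates on a translate of $\Z$ (Theorems \ref{thm:lattice} and \ref{thm:perfect}). We do not obtain a closed formula for $\mu_L$ when $H\neq 1/2$. The number $N(H)$ and the range of $H$ in the fourth result are not explicit.

The mechanism is as follows. The spectral density vanishes at the nonzero multiples of $2\pi$, so a periodic modulation created at an endpoint travels far into the interval. For $H>1/2$ the mean density decreases away from the endpoint. A monotonicity formula shows that the modulation cannot decay faster than the mean density, and a unique continuation argument shows that it does not vanish. The limiting patterns solve a periodic free boundary problem. We prove that its nonconstant solutions have finitely many atoms per period, by means of a conservation law in the spirit of Modica \cite{Modica} and Cabr\'e and Sire \cite{CabSire}. Our estimates localize because $(-\Delta)^s$ has a positive kernel off the diagonal when $1<s<2$. The same sign is responsible for the failure of the maximum principle in \cite{AJS}.

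\section{Results}
We rely on the following description of the minimizer.

\begin{theorem}[{\cite[Theorem 4.3]{AMS}}]\label{thm:check}
A probability measure $\mu$ solves \eqref{eq:opt} if and only if $\Gamma*\mu\ge\iint\Gamma(t-s)\,\mu(ds)\,\mu(dt)$ on $[0,L]$, with equality $\mu$-almost everywhere.
\end{theorem}

After a common first step, we treat $H<1/2$ in Subsection \ref{sec:neg}. The remaining subsections concern $H>1/2$. Constants $C$ and $C'$ depend only on $H$. \emph{Those written $C$ stay bounded as $H\downarrow1/2$.}

\subsection{The Macroscopic Profile}
Let $H\ne1/2$. Write $\langle f,g\rangle_\theta=\frac1{2\pi}\int|\lambda|^{2\theta}\hat f\,\overline{\hat g}\,d\lambda$, with norm $\|\cdot\|_\theta$. The spectral representation of $B_H$ gives
\[
\Gamma(t-s)=c_H\langle\one_{[t,t+1]},\one_{[s,s+1]}\rangle_{-\beta},
\]
where $c_H>0$ and $c_H\to1$ as $H\to1/2$. We use the classical fact that, for $0<|\theta|<1/2$,
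\begin{equation}\label{eq:getoor}
(-\Delta)^\theta\big[((x-a)(b-x))^\theta\one_{(a,b)}\big]\quad\text{is a positive constant on }(a,b).
\end{equation}
See \cite{Landkof} for $\theta<0$ and \cite{Getoor} for $\theta>0$. For $\theta>0$ this distribution belongs to $L^2(\R)$, since its Fourier transform is bounded and $O(|\lambda|^{\theta-1})$.

Define
\[
\rho(x)=\rho_L(x)=x^{-\beta}\Big(1-\frac{x}{L+1}\Big)^{-\beta}\one_{(0,L+1)}(x),
\]
and let $k_L$ be the value of $(-\Delta)^{-\beta}\rho$ on $(0,L+1)$. We normalize the optimal measure and its potential by
\[
\nu=c_Hk_L\sigma_*^{-2}\mu_L,\qquad g=\nu*\one_{[0,1]},\qquad z=c_H^{-1}\Gamma*\nu-k_L .
\]
By Theorem \ref{thm:check}, $z\ge0$ on $[0,L]$ and $z=0$ on $\supp\nu$. Put $A=(-\Delta)^{1+\beta}$ and $D\nu=\nu(\cdot+1)-2\nu+\nu(\cdot-1)$. Taking Fourier transforms gives
\begin{equation}\label{eq:main}
Az=-D\nu .
\end{equation}

\begin{lemma}\label{lem:approx}
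If $L\ge L_0(H)$, then $\|g-\rho\|_{-\beta}\le C|\beta|$.
\end{lemma}
\begin{proof}
For a finite positive measure $\nu'$ on $[0,L]$,
\[
\|\nu'*\one_{[0,1]}-\rho\|_{-\beta}^2=c_H^{-1}\iint\Gamma(t-s)\,\nu'(ds)\,\nu'(dt)-2k_L\nu'([0,L])+\|\rho\|_{-\beta}^2 .
\]
This is minimized by $\nu$, so it suffices to find one good $\nu'$.

If $\beta<0$, take $\nu'=\rho_{L-1}\,dx$. Convolution with $\one_{[0,1]}$ does not increase the norm. By scaling, $k_L$ is proportional to $(L+1)^\beta$ and $\int\rho_L$ to $(L+1)^{1-\beta}$. The squared distance is therefore at most a constant times $2L+1-2(L+1)^\beta L^{1-\beta}$, which is bounded.

If $\beta>0$, use a smooth partition of unity on the scale $L$ to write $\rho$ as the sum of a function $\rho^\flat\ge0$ supported in $[0,2(L+1)/3]$ and its reflection about $(L+1)/2$. Replace $\rho^\flat$ by its mean on each cell $[j,j+1]$. The result is the convolution of $\one_{[0,1]}$ with a positive measure on $\Z\cap[0,L]$. By Poincar\'e's inequality, the error $e$ satisfies
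\[
\|e\|_{L^2}^2\le\int_0^1(\rho^\flat-1)^2+\int_1^\infty|(\rho^\flat)'|^2\le C\beta^2+C/L .
\]
Since $e$ has mean zero on each cell, its primitive has $L^2$ norm at most $\|e\|_{L^2}$. As $|\lambda|^{-2\beta}\le1+\lambda^{-2}$, we get $\|e\|_{-\beta}^2\le2\|e\|_{L^2}^2$. Treat the reflected part symmetrically.
\end{proof}

By duality,
\begin{equation}\label{eq:dual}
\Big|\int\eta\,(g-\rho)\Big|\le C|\beta|\,\|\eta\|_\beta,\qquad\eta\in C_c^\infty(\R).
\end{equation}
Since $\|\eta(\cdot/t)\|_\beta=t^{1/2-\beta}\|\eta\|_\beta$, this gives $\nu([0,t])\le Ct^{1-\beta}$ for $t\ge1$. It also shows that if $t_n\to\infty$ and $L_n/t_n\to\ell\in[1,\infty]$, then
\begin{equation}\label{eq:macro}
t_n^{\beta-1}\nu(t_n\,d\xi)\longrightarrow\br(\xi)\,d\xi,\qquad\br(\xi)=\xi^{-\beta}(1-\xi/\ell)^{-\beta}\one_{(0,\ell)}(\xi).
\end{equation}
In particular $\nu([0,L])\sim\int\rho$. Hence, as $L\to\infty$,
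\begin{equation}\label{eq:norm}
\mu_{L,t}=(1+o(1))\,\nu(t+\cdot)/\rho(t)\qquad\text{uniformly in }0<t\le L/2 .
\end{equation}

\subsection{Negatively Correlated Increments}\label{sec:neg}
For $H<1/2$ the operator $A$ has a maximum principle, which leads quickly to the answer.

\begin{theorem}\label{thm:fluid}
Let $0<H<1/2$. For every $L>0$, the potential $\Gamma*\mu_L$ is constant on $[0,L]$, and $\mu_L$ has a density which is positive and real analytic on $(0,L)\setminus(\Z\cup(L-\Z))$. As $d(t)\to\infty$, the density of $\mu_{L,t}$ tends to $1$ in $L^1_{\rm loc}(\R)$.
\end{theorem}
\begin{proof}
Here $s=1+\beta\in(1/2,1)$, and both $z+k_L$ and $z_+$ belong to $H^s(\R)$. By the Gagliardo form of the inner product and \eqref{eq:main},
\[
\|z_+\|_s^2\le\langle z+k_L,z_+\rangle_s=-\int z_+\,dD\nu\le0,
\]
because $\int z_+\,d\nu=0$. Thus $z\le0$ on $\R$ and $z=0$ on $[0,L]$. On $(0,L)$, equation \eqref{eq:main} becomes
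\[
-D\nu=\omega(t)\,dt,\qquad\omega(t)=c\int|z(y)|\,|t-y|^{-1-2s}dy,
\]
with $c>0$. The function $\omega$ is positive and analytic, and $|\omega'|\le3\omega/d$.

Next, $\Gamma*\nu=\frac12|\cdot|^{2H}*D\nu$, so dominated convergence gives $2c_Hz(x)/x^{2H}\to D\nu(\{0\})$ as $x\downarrow0$. Hence $D\nu$ has no atom at $0$, nor at $L$, and $-D\nu=\omega\,dt$ on the closed interval. Inverting the discrete Dirichlet Laplacian along each translate of $\Z$, we find that $\nu$ has density
\[
m(t)=\sum_{y\in(t+\Z)\cap(0,L)}\frac{\lceil t\wedge y\rceil\,\lceil L-(t\vee y)\rceil}{\lceil t\rceil+\lceil L-t\rceil}\,\omega(y).
\]
This proves the assertions for fixed $L$.

Compare $m$ with the concave function
\[
m_0(t)=\int_0^L\frac{(t\wedge y)(L-(t\vee y))}{L}\,\omega(y)\,dy .
\]
Fix a large $T$ and let $d(t)\ge T$. A summand with $d(y)\ge T$ equals the corresponding integral over $[y,y+1]$ up to a factor $1+O(1/T)$. Both kernels are at most $d(y)+1$, and $\int_{d\le T+1}\omega\le2\nu(\{d\le T+1\})$ is bounded uniformly in $L$. Therefore $|m-m_0|\le C'm_0/T+m_1$, where the integral of $m_1$ over any unit interval is bounded in terms of $T$ and $H$.

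Now let $t_n\to\infty$ with $t_n\le L_n/2$ and $L_n/t_n\to\ell$. Since $t_n^\beta\to0$ and $T$ is arbitrary, \eqref{eq:macro} shows that $t_n^\beta m_0(t_n\xi)\to\br(\xi)$ weakly on $(0,\ell)$. By concavity the convergence is locally uniform. Hence $m(t_n+\cdot)/\rho(t_n)\to1$ in $L^1_{\rm loc}$, and \eqref{eq:norm} and symmetry finish the proof.
\end{proof}

\subsection{Positively Correlated Increments}
For the rest of this section, $1/2<H<1$. The operator $A_0=(-\Delta)^\beta$ is given by
\[
A_0f(x)=\int(f(x)-f(y))K(x-y)\,dy,\qquad K(x)=c|x|^{-1-2\beta},\quad0<c\le C\beta .
\]
Since $Af=-A_0f''$, the kernel of $A$ off the diagonal is $K''(x)=\kappa|x|^{-\gamma}$, where $\gamma=3+2\beta$ and $0<\kappa\le C\beta$.

Let $\cX$ be the class of $C^1$ functions whose derivative is bounded and uniformly $2\beta$-H\"older. For $f,w\in\cX$ with $f$ compactly supported, the integral
\[
\cE(f,w)=\frac12\iint(f'(x)-f'(y))(w'(x)-w'(y))K(x-y)\,dx\,dy
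\]
converges absolutely. It equals $\int w\,Af$ for smooth $f$, and $\cE(f):=\cE(f,f)=\|f\|_{1+\beta}^2$. If $f$ is supported in an interval on which $w$ vanishes, an integration by parts in each variable gives
\begin{equation}\label{eq:disjoint}
\cE(f,w)=\iint f(x)w(y)K''(x-y)\,dx\,dy .
\end{equation}

We write
\[
r(t)=t^{-\beta},\qquad\epsilon(t)=t^{-1/4}+\beta t^{-\beta}.
\]
For $d\ge1$, direct differentiation shows that $\rho''$ is comparable to $\beta d^{-2-\beta}$ and that $|\rho'''|\le C\beta d^{-3-\beta}$. Also $|\rho''(t)/r''(t)-1|\le Ct/L$ for $t\le3L/4$. The next lemma collects the properties on which our estimates rest.

\begin{lemma}\label{lem:adm}
For $L\ge L_0$, the pair $(\nu,z)$ satisfies the following.
\begin{enumerate}
\item[(A1)] $\nu$ is a positive measure on $[0,L]$, and \eqref{eq:dual} holds with $g=\nu*\one_{[0,1]}$.
\item[(A2)] Equation \eqref{eq:main} holds, $|z(y)|\le C'(1+|y|)^\beta$, and $\|z'\|_{C^{2\beta}(\R)}\le C'$.
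\item[(A3)] $0\le z\le C\beta$ on $[0,L]$, and $z=0$ on $\supp\nu$. Every closed subinterval of $[0,L]$ of length $7$ contains a zero of $z$.
\item[(A4)] The function $\omega(t)=-\int_{\R\setminus[0,L]}z(y)K''(t-y)\,dy$ satisfies
\[
|\omega(t)/\rho''(t)-1|\le C\epsilon(d(t))\qquad\text{when }d(t)\ge1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We already have (A1). Let $z_0(t)=\langle\one_{[t,t+1]},\rho\rangle_{-\beta}-k_L$. Then $z_0=0$ on $[0,L]$, and Lemma \ref{lem:approx} gives $|z-z_0|\le C\beta$ on $\R$. Thus $z\le C\beta$ on $[0,L]$. For $0<t<L$,
\[
-\int z_0(y)K''(t-y)\,dy=-Az_0(t)=\rho'(t+1)-\rho'(t).
\]
This differs from $\omega(t)$ by at most $C\beta^2d(t)^{-2-2\beta}$, which proves (A4).

The Riesz potential $(-\Delta)^{-\beta}\rho$ differs from $k_L$ by at most $C'y^\beta$ at distance $y$ from $[0,L+1]$. This follows by scaling from
\[
\int_0^\infty x^{-\beta}\big(x^{2\beta-1}-(x+y)^{2\beta-1}\big)dx=C'y^\beta,
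\]
and it gives the growth bound in (A2). By \eqref{eq:dual}, unit intervals have $\nu$-mass at most $C'$. Moreover, the $C^{2\beta}$ norm of $\Gamma'$ on $[j-1,j+1]$ is at most $C'(1+|j|)^{2\beta-2}$, which is summable. This completes (A2).

Finally, $\Gamma$ is a positive multiple of $|\cdot|^{2\beta-1}*\Lambda$, where $\Lambda(x)=(1-|x|)_+$. It is therefore strictly decreasing on $[0,\infty)$, and Theorem \ref{thm:check} forces $0,L\in\supp\nu$. If $l\ge7$ and $x\ge-1$, then $|x|(x+l)<(x+l/2)^2$. The arithmetic-geometric mean inequality gives
\[
|x|^{2\beta-1}+(x+l)^{2\beta-1}>2(x+l/2)^{2\beta-1}.
\]
Hence $\Gamma(y)+\Gamma(y+l)>2\Gamma(y+l/2)$ for all $y\ge0$. If $\supp\nu$ had a gap of length $l$, then $z$ would be negative at its midpoint. This completes (A3).
\end{proof}

Fix the constants in Lemma \ref{lem:adm}. We call any pair satisfying (A1)--(A4) \emph{admissible of length $L$}. We allow $L=\infty$, with $\rho=r$ and $d(t)=t$. The consequences $\nu([0,t])\le Ct^{1-\beta}$ and \eqref{eq:macro} of (A1) remain valid. By Arzel\`a--Ascoli and dominated convergence, admissible pairs with $L_n\to\infty$ have a subsequence converging to an admissible pair of infinite length, vaguely for $\nu$ and locally uniformly for $z$.

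A \emph{zero} will mean a zero of $z$ in $(0,L)$. Since $z'$ also vanishes there, we can cut $z$ at a zero without leaving $\cX$.

\begin{lemma}\label{lem:energy}
Let $(\nu,z)$ be admissible and let $J$ be a compact interval whose endpoints are zeros. Put $z_J=z\one_J$ and $\tau_J(x)=\int_{[0,L]\setminus J}z(y)K''(x-y)\,dy$. For $f\in\cX$ supported in $J$,
\begin{equation}\label{eq:local}
\int f\,dD\nu=\int f\,(\omega-\tau_J)-\cE(f,z_J).
\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
\cE(z_J)\le\int_Jz\,\omega,\qquad\text{and}\qquad z\le C\rho''\ \text{ on }(0,L).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:main} and mollification, $\int f\,dD\nu=-\cE(f,z)$. Apply \eqref{eq:disjoint} to $z-z_J$ to obtain \eqref{eq:local}. For $f=z_J$ the left side is nonnegative, because $\int z_J\,d\nu=0$. Since $\tau_J\ge0$, the first inequality in \eqref{eq:energy} follows.

If $d(t)\ge20$, choose $J\ni t$ of length at most $15$. The Sobolev and Poincar\'e inequalities give $\|z_J\|_\infty^2\le C\cE(z_J)\le C\|z_J\|_\infty\rho''(t)$. If $d(t)<20$, use (A3).
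\end{proof}

We will recover $\nu$ from $D\nu$ by summation by parts. Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1/2,1/2]$. The second difference of the sequence $j_+\zeta(j/n)$ equals $1$ at $j=0$, is $O(1/n)$ for $1\le j\le n+1$, and vanishes elsewhere. So if $n\ge2$ and $f$ is supported in an interval $J\subset(-\infty,n]$, the bound $\nu([0,t])\le Ct^{1-\beta}$ gives
\begin{equation}\label{eq:sum}
\Big|\sum_{j\ge1}j\zeta(j/n)\int f(\cdot-j)\,dD\nu-\int f\,d\nu\Big|\le C(|J|+1)\|f\|_\infty n^{-\beta}.
\end{equation}
Our first use of this formula is a unique continuation property.

\begin{lemma}\label{lem:uc}
For an admissible pair of infinite length, $z$ does not vanish identically on any half-line $[T,\infty)$.
\end{lemma}
\begin{proof}
Suppose it does, and take $T\ge0$ minimal. On $(T,\infty)$ the measure $D\nu$ has density
\[
v(t)=-\kappa\int_{-\infty}^Tz(y)(t-y)^{-\gamma}dy .
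\]
This is holomorphic for $\operatorname{Re}t>T$, and it is $O((\operatorname{Re}t)^{-2-\beta})$ at infinity by (A2). Letting $n\to\infty$ in \eqref{eq:sum}, we see that $\nu$ has the analytic density $\sum_{j\ge1}jv(t+j)$ on $(T-1,\infty)$. By \eqref{eq:macro}, this density is not identically zero. Hence $[T-1,\infty)\subset\supp\nu$. It follows that $T\ge1$ and $z=0$ on $[T-1,\infty)$, contrary to the choice of $T$.
\end{proof}

For the optimal measures themselves, no subsequence is needed.

\begin{lemma}\label{lem:unique}
The normalized optimal measures $\nu$ converge vaguely as $L\to\infty$.
\end{lemma}
\begin{proof}
Let $(\nu_1,z_1)$ and $(\nu_2,z_2)$ be two limits, and put $e=(\nu_1-\nu_2)*\one_{[0,1]}$. By Lemma \ref{lem:approx} and weak compactness, $\|e\|_{-\beta}<\infty$ and $z_1(t)-z_2(t)=\langle\one_{[t,t+1]},e\rangle_{-\beta}$ for $t\ge0$. With $\zeta_n=\zeta(\cdot/n)$, (A3) gives
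\[
0\ge\int\zeta_n(z_1-z_2)\,d(\nu_1-\nu_2)=\langle\zeta_ne+e_n,e\rangle_{-\beta},\qquad|e_n|\le C'n^{-1}\one_{[0,n+1]}.
\]
The Riesz kernel is positive, so $\|e_n\|_{-\beta}\le C'n^{\beta-1/2}\to0$. Multiplication by $\zeta_n$ is bounded on $\dot H^{-\beta}(\R)$ because $\beta<1/2$, uniformly in $n$ by scaling. Hence $\zeta_ne\to e$, by density of $C_c^\infty$. Thus $e=0$, and $\nu_1=\nu_2$ since both vanish on $(-\infty,0)$.
\end{proof}

\subsection{A Monotonicity Formula}
For an admissible pair and $1\le t<L/2$, define
\[
Q(t)=\int_t^{L/2}(y-t)z(y)\,dy,\qquad\Theta(t)=\frac{Q(t)}{r(t)},\qquad M(t)=\sup_{t\le y<L/2}\frac{Q'(y)}{r'(y)} .
\]
The function $\Theta$ will measure the strength of the periodic modulation relative to the mean density. By \eqref{eq:energy} we have $0\le\Theta\le M\le C$, and $|\Theta'(t)|\le2\beta M(t)/t$.

A \emph{block} is an interval $J=[a,b]$ whose endpoints are zeros, with
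\[
T_0\le a\le L/8,\qquad\sqrt a\le b-a\le\sqrt a+7 .
\]
Here $T_0\ge100$ is chosen so that $C\epsilon(T_0)\le1/4$ for the constants $C$ of the next two proofs. Note that $T_0$ can be kept bounded as $H\downarrow1/2$.

\begin{lemma}\label{lem:test}
Let $J=[a,b]$ be a block and write $\epsilon=\epsilon(a)$. For every nonnegative $f\in\cX$ supported in $J$,
\begin{multline*}
(2-C\epsilon)\int f-(1+C\epsilon)\cE(f)-2a^\beta\int f\,d\nu\\
\le|J|\Big(\Theta(a)+C\epsilon M(a)+C'(1+\|f\|_\infty)(a/L)^\beta\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Take $n=L/4$. If $L=\infty$, take $n$ large and let it tend to infinity at the end. Put $R=a^{1/4}$. For $1\le j\le n$, let $J_j$ run from the last zero not exceeding $\max(a,a+j-R)$ to the first zero not less than $b+j+R$. Then $J_j\subset[a,L/2]$, and $J+j$ is at distance at least $\min(j,R)$ from the complement of $J_j$.

Write $\epsilon_j=\epsilon+(a+j)/L$ and $w_j=z_{J_j}/r''(a+j)$. On $J_j$ we have $|\omega/r''(a+j)-1|\le C\epsilon_j$. Thus \eqref{eq:energy} gives $w_j\le C$ and $\cE(w_j)\le(1+C\epsilon_j)\int w_j$.

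For $x\in J+j$, use $z(y)\le Cr''(x)$ when $|y-x|\le x/2$ and $z(y)\le C\beta$ on the rest of $[0,L]$. This yields
\[
\tau_{J_j}(x)\le Cr''(x)\big(\min(j,R)^{-2}+\beta x^{-\beta}\big).
\]
Insert these bounds in \eqref{eq:local}, together with $2\cE(f(\cdot-j),w_j)\le\cE(f)+\cE(w_j)$:
\begin{equation}\label{eq:onestep}
\frac{2}{r''(a+j)}\int f(\cdot-j)\,dD\nu\ge(2-C\epsilon_j-Cj^{-2})\int f-\cE(f)-(1+C\epsilon_j)\int w_j .
\end{equation}
We sum with the weights $\pi_j=a^\beta j\zeta(j/n)r''(a+j)$. Since $\int_0^\infty xr''(a+x)\,dx=a^{-\beta}$,
\[
1-C/a-C'(a/n)^\beta\le\sum\pi_j\le1+C/a .
\]
Also $\sum\pi_jj^{-2}\le C/a$ and $\sum\pi_j(a+j)/L\le C'(a/L)^\beta$. The weighted sum of the left sides of \eqref{eq:onestep} is evaluated by \eqref{eq:sum}.

It remains to sum the last term. A point $y\ge a$ lies in at most $|J|+2R+15$ of the intervals $J_j$, and their indices satisfy $j\le y-a+R+7$. Therefore
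\begin{align*}
\sum\pi_j\int w_j&\le(|J|+2R+15)\,a^\beta\big(Q(a)+(R+7)|Q'(a)|\big)\\
&\le|J|\big(\Theta(a)+C\epsilon M(a)\big).\qedhere
\end{align*}
\end{proof}

When $L=\infty$, the error on the right is proportional to $M(a)$, which depends only on the values of $z$ beyond $a$. This lets us combine the estimate with unique continuation.

\begin{proposition}\label{prop:mono}
For every admissible pair, the function
\[
\widetilde\Theta(t)=\Theta(t)-C\epsilon(t)+C'(t/L)^\beta
\]
is nondecreasing on $[T_0+7,L/2)$. In particular $\Theta_\infty=\lim_{t\to\infty}\Theta(t)$ exists when $L=\infty$. The infimum $q_0=q_0(H)$ of $\Theta_\infty$ over all admissible pairs of infinite length is positive.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:test} to $f=z_J/r''(a)$. We have $\int f\,d\nu=0$, $\|f\|_\infty\le C$ and $\cE(f)\le(1+C\epsilon(a)+Ca/L)\int f$. So every block $J=[a,b]$ satisfies
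\begin{equation}\label{eq:block}
\int_Jz\le\big(\Theta(a)+C\epsilon(a)M(a)+C'(a/L)^\beta\big)\int_Jr'' .
\end{equation}
Consider the Wronskian $W=Q'r-Qr'=r^2\Theta'$. It tends to zero as $t\to L/2$, and $W'=r(z-\Theta r'')$. On a block, $r$ varies by a factor of at most $1+Ca^{-1/2}$, and $\Theta$ varies by at most $Ca^{-1/2}M(a)$. Thus \eqref{eq:block} gives
\[
\int_JW'\le\big(C\epsilon(a)M(a)+C'(a/L)^\beta\big)\int_Jrr'' .
\]

Let $T\in[T_0,T_0+7]$ be a zero, let $t\ge T$, and let $a$ be the last zero not exceeding $t$. Sum the last inequality over consecutive blocks starting at $a$. The remaining part of $[a,L/2]$ lies beyond $L/8$ and contributes at most $C'L^{-1-2\beta}$. On $[a,t]$ use $W'\ge-M(T)rr''$. We obtain
\begin{equation}\label{eq:diff}
t\,\Theta'(t)\ge-C\beta\epsilon(t)M(T)-C'(t/L)^\beta .
\end{equation}
Since $M\le C$ and $-t\epsilon'(t)\ge\beta\epsilon(t)/2$, the monotonicity follows.

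Now let $L=\infty$. Integrating \eqref{eq:diff} gives $\Theta\le\Theta_\infty+C\epsilon(T)M(T)$ on $[T,\infty)$. With $t$ and $a$ as above, sum \eqref{eq:block} over the blocks to get
\[
|Q'(t)|\le|Q'(a)|\le\big(\Theta_\infty+C\epsilon(T)M(T)\big)|r'(a)| .
\]
As $|r'(a)|\le2|r'(t)|$, it follows that $M(T)\le2\Theta_\infty+M(T)/2$. Hence $M(T_0+7)\le4\Theta_\infty$. If $q_0$ were zero, compactness would give an admissible pair with $z=0$ on $[T_0+7,\infty)$. Lemma \ref{lem:uc} excludes this.
\end{proof}

\subsection{The Periodic Problem}
Let $\mathcal H$ be the Hilbert space of $1$-periodic functions modulo constants, with norm
\[
\|w\|^2=\sum_{m\ne0}|2\pi m|^{2+2\beta}|\hat w(m)|^2
\]
and inner product $\langle\cdot,\cdot\rangle$. Put
\[
G(x)=\sum_{m\ne0}|2\pi m|^{-2-2\beta}e^{2\pi imx},\qquad V_p(x)=-\int_{[0,1)}G(x-y)\,p(dy),\quad p\in\cP .
\]
Then $G,V_p\in\cX$ and $AV_p=1-p$. We have $\|V_p\|^2\le G(0)$, with equality exactly when $p\in\cK_1$. The map $p\mapsto V_p$ is continuous, both into $\mathcal H$ and for the uniform norm.

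For $q>0$, let $\cC(q)$ be the set of $p\in\cP$ such that $\|V_p\|^2\ge q$ and $V_p$ attains its minimum at every point of $\supp p$. This set is compact. It will contain the limiting patterns, and the next result shows that they are atomic.

\begin{proposition}\label{prop:rigid}
For every $q>0$ there is a finite $N$ such that $\cC(q)\subset\cK_N$.
\end{proposition}
\begin{proof}
Let $p\in\cC(q)$, $w=V_p-\min V_p$ and $v=w'$. Then $w\ge0$, $w\not\equiv0$, $A_0v'=p-1$, and $w=v=0$ on $\supp p$. A subscript $\delta$ will denote mollification on the scale $\delta$.

\emph{Step 1: a conservation law.} Define
\[
\Sigma[v](t)=\iint_{x<t<y}(v(x)-v(t))(v(y)-v(t))K'(y-x)\,dx\,dy .
\]
The integrand vanishes when $x=t$ or $y=t$, so differentiation gives
\begin{align*}
\Sigma[v_\delta]'(t)&=-v_\delta'(t)\iint_{x<t<y}\big(v_\delta(x)+v_\delta(y)-2v_\delta(t)\big)K'(y-x)\,dx\,dy\\
&=-v_\delta'(t)\,A_0v_\delta(t).
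\end{align*}
The integrals converge absolutely because $0<2\beta<1$. Consequently
\[
\big(w_\delta+v_\delta A_0v_\delta+\Sigma[v_\delta]\big)'=v_\delta\,p_\delta .
\]
The right side tends to zero in $L^1_{\rm loc}$, since $v$ is continuous and vanishes on $\supp p$. The function $A_0v_\delta$ is the mean-zero primitive of $p_\delta-1$, so it is uniformly bounded. Also $\Sigma[v_\delta]\to\Sigma[v]$ pointwise, by dominated convergence and the H\"older bound on $v$. Hence $w+\Sigma[v]$ takes the same value at all critical points of $w$. At such a point, integration by parts in each variable gives
\begin{equation}\label{eq:stress}
\Sigma[v](t)=\gamma\kappa\iint_{x<t<y}\frac{(w(x)-w(t))(w(y)-w(t))}{(y-x)^{\gamma+1}}\,dx\,dy .
\end{equation}

\emph{Step 2: a lower bound at one zero.} At a global maximum of $w$, the quantity \eqref{eq:stress} is nonnegative. So at any zero $t$ of $w$,
\[
\max w\le\gamma\kappa\int_0^\infty\!\!\int_0^\infty\frac{w(t-x)w(t+y)}{(x+y)^{\gamma+1}}\,dx\,dy .
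\]
On $\{x<y\}$, bound $w(t-x)$ by $\max w$ and use $\gamma\int_0^y(x+y)^{-\gamma-1}dx=(1-2^{-\gamma})y^{-\gamma}$. Argue symmetrically on $\{y<x\}$. Dividing by $\max w$, we obtain
\begin{equation}\label{eq:one}
\int w(y)K''(t-y)\,dy\ge\frac1{1-2^{-\gamma}}>1,
\end{equation}
where the integral may be infinite.

\emph{Step 3: an upper bound between two zeros.} Let $a<b$ be zeros of $w$, and put $\Phi(x)=((x-a)(b-x))_+^\beta$. By \eqref{eq:getoor}, $A_0\Phi$ equals a constant $c_1$ on $(a,b)$. Outside $[a,b]$ it equals $-F$, where $F=K*\Phi$. At small distance $y$ from $[a,b]$ we have $F=O(y^{-\beta})$ and $F'=O(y^{-1-\beta})$. Therefore
\begin{align*}
\int\Phi\,(p_\delta-1)=\int v_\delta'\,A_0\Phi
={}&c_1(v_\delta(b)-v_\delta(a))+\int_{-\infty}^a(v_\delta-v_\delta(a))F'\\
&+\int_b^\infty(v_\delta-v_\delta(b))F' .
\end{align*}
Let $\delta\to0$, using the H\"older bound and $v(a)=v(b)=0$. One more integration by parts gives
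\[
\int\Phi\,dp-\int\Phi=-\int_{\R\setminus[a,b]}wF'' .
\]
Since $\int\Phi\,dp\ge0$, there is a point $x\in(a,b)$ with
\begin{equation}\label{eq:two}
\int_{\R\setminus[a,b]}w(y)K''(x-y)\,dy\le1 .
\end{equation}

\emph{Step 4: conclusion.} If the proposition fails, there are $p_n\in\cC(q)$ and points $a_n<b_n$ of $\supp p_n\cap[0,1]$ with $b_n-a_n\to0$. Along a subsequence, $p_n\to p\in\cC(q)$, the functions $w_n$ converge uniformly to $w$, and $a_n$ converges to a zero $t$ of $w$. Fatou's lemma applied to \eqref{eq:two} contradicts \eqref{eq:one}.
\end{proof}

\subsection{Crystallization}
The following lemma connects admissible pairs with the periodic problem. The variable $\xi$ is the position on the large scale, and $p_\xi$ is the pattern seen there.

\begin{lemma}\label{lem:two}
Let $(\nu_n,z_n)$ be admissible of length $L_n$, let $t_n\to\infty$, and suppose $L_n/t_n\to\ell\in[1,\infty]$. Along a subsequence,
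\[
t_n^\beta\,\nu_n(\lfloor\xi t_n\rfloor+\cdot)\longrightarrow\br(\xi)\,p_\xi\qquad\text{locally uniformly in }\xi\in(0,\ell),
\]
where $p_\xi\in\cP$ is continuous in $\xi$. For almost every $\xi$ there is a continuous periodic function $w_\xi\ge0$, vanishing on $\supp p_\xi$, such that the following hold with $V_\xi=V_{p_\xi}$ and $q(\xi)=\int_0^1w_\xi$.
\begin{enumerate}
\item[(a)] $(\br V)''=\br''w$, as $\mathcal H$-valued functions of $\xi$.
\item[(b)] $\|w\|^2\le q=\langle w,V\rangle\le\|V\|^2\le G(0)$, and $\|w-V\|^2\le\|V\|^2-q$.
\item[(c)] For $\xi<\ell/2$, the numbers $\Theta_n(\xi t_n)$ converge to
\[
\Theta_*(\xi)=\xi^\beta\int_\xi^{\ell/2}(y-\xi)\br''(y)q(y)\,dy\ \ge\ q_0-C'(\xi/\ell)^\beta .
\]
\item[(d)] If $\ell=\infty$ and $\Theta_*$ is constant on $[1,2]$, then $p_\xi\in\cC(q_0)$ and $\|V_\xi\|^2=\Theta_*(1)$ for all $\xi\in[1,2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
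Let $\xi$ range over a compact subinterval of $(0,\ell)$. Put $j=\lfloor\xi t_n\rfloor$ and
\[
P_\xi^n=t_n^\beta\nu_n(j+\cdot),\qquad Z_\xi^n=t_n^{2+\beta}z_n(j+\cdot).
\]
By \eqref{eq:energy}, the functions $Z_\xi^n$ are uniformly bounded on $|x|\le\delta t_n$ for some $\delta>0$. They are also bounded in $H^1_{\rm loc}$, and hence equicontinuous on compact sets.

For nonnegative $f\in C_c^\infty(\R)$, write $I_j=\int f\,dP_\xi^n$. By \eqref{eq:main},
\begin{equation}\label{eq:second}
t_n^2(I_{j+1}-2I_j+I_{j-1})=\br''(\xi)\int f-\int_{|x|\le\delta t_n}Z_\xi^n\,Af+o(1).
\end{equation}
Here the first term comes from the complement of $[0,L_n]$, by (A4). The omitted part of $[0,L_n]$ contributes $O(t_n^{-\beta})$, by (A3).

Thus the second differences of $I_j$ are $O(t_n^{-2})$. Since $I_j\ge0$ has bounded averages by \eqref{eq:macro}, we get $I_j=O(1)$ and $I_{j+1}-I_j=O(1/t_n)$. So a subsequence of $P_\xi^n$ converges locally uniformly in $\xi$, and the limit is continuous in $\xi$ and periodic in $x$. Its mass per period is $\br(\xi)$, by \eqref{eq:macro}.

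Let $\br''(\xi)w_\xi(x)$ be a local weak-$*$ limit of $Z_\xi^n(x)$ in both variables. It is periodic in $x$, because a unit shift of $x$ is a shift of $\xi$ by $1/t_n$. It inherits the modulus of continuity in $x$. The limit of \eqref{eq:second} is $(\br p)''=\br''(1-Aw)$, which is (a) for each Fourier coefficient.

We have $\int fZ_\xi^n\,dP_\xi^n=0$. By equicontinuity, we may replace $P_\xi^n$ here by a fine mollification of $\br(\xi)p_\xi$, with uniformly small error. Integrating in $\xi$ and passing to the limit gives $\int fw_\xi\,dp_\xi=0$ for almost every $\xi$. Hence $w_\xi=0$ on $\supp p_\xi$, and $\langle w,V\rangle=q-\int_{[0,1)}w\,dp=q$.

Next apply \eqref{eq:energy} to an interval containing $[j,j+k]$ and of length at most $k+14$. Restrict the double integral defining $\cE$ to $[j,j+k]^2$, and integrate against a nonnegative test function of $\xi$. Weak lower semicontinuity gives, for almost every $\xi$,
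\[
\frac12\iint_{[0,k]^2}(w_\xi'(x)-w_\xi'(y))^2K(x-y)\,dx\,dy\le kq(\xi)+C .
\]
Dividing by $k$ and letting $k\to\infty$ yields $\|w\|^2\le q$. The rest of (b) follows from Cauchy--Schwarz and from expanding $\|w-V\|^2$. These bounds also show that (a) holds in $\mathcal H$.

The convergence in (c) follows from the weak-$*$ convergence and $z_n\le C\rho''$. For the lower bound, we may assume that $(\nu_n,z_n)$ converges to an admissible pair of infinite length. Then $\Theta_n(T)\to\Theta(T)$ for fixed $T$. By Proposition \ref{prop:mono}, $\widetilde\Theta_n(\xi t_n)\ge\widetilde\Theta_n(T)$ for large $n$. Let $n\to\infty$ and then $T\to\infty$.

Finally let $\ell=\infty$. Since $\br V\to0$ at infinity, (a) gives
\[
V_\xi=\xi^\beta\int_\xi^\infty(y-\xi)\br''(y)\,w_y\,dy .
\]
The weights have total mass one, so Jensen's inequality and (b) give $\|V_\xi\|^2\le\Theta_*(\xi)$. Also $(\br\Theta_*)''=\br''q$. If $\Theta_*$ is constant on $[1,2]$, then $q=\Theta_*$ almost everywhere there, and (b) forces $w=V$ modulo constants. Thus $V_\xi$ is minimal on $\supp p_\xi$, and $\|V_\xi\|^2=\Theta_*(1)\ge q_0$. Continuity extends this to every $\xi\in[1,2]$.
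\end{proof}

We can now show that the periodic modulation extends through the interval.

\begin{theorem}\label{thm:order}
Let $1/2<H<1$ and suppose $\min(t_n,L_n-t_n)\to\infty$. The sequence $\mu_{L_n,t_n}$ is relatively compact, and its limit points belong to $\cP$. If $\liminf|t_n/L_n-1/2|>0$, none of them is Lebesgue measure.
\end{theorem}
\begin{proof}
By symmetry and passage to a subsequence, assume $t_n\le L_n/2$ and $L_n/t_n\to\ell\in[2,\infty]$. By Lemma \ref{lem:two} and \eqref{eq:norm}, a further subsequence converges to a translate of $p_1$. This proves the first assertion.

Let $\ell>2$ and put $U=\br V$. By (a) and (b),
\[
(\|U\|^2)''=2\|U'\|^2+2\br\br''q\ge0,\qquad\|U''\|\le(\br''/\br)\,\|U\| .
\]
Suppose $p_1$ is Lebesgue measure, so that $U(1)=0$. If $\ell<\infty$, the symmetry of $\mu_L$ gives $U(\ell-1)=0$. If $\ell=\infty$, then $U\to0$ at infinity. In both cases convexity makes $U$ vanish on an interval. Gronwall's inequality then gives $U\equiv0$, and so $q\equiv0$. This contradicts (c) for small $\xi$.
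\end{proof}

The next theorem is our main result.

\begin{theorem}\label{thm:crystal}
Let $1/2<H<1$. There is a finite $N=N(H)$ with the following property. For every $\varepsilon>0$ there is $m=m(H,\varepsilon)$ such that, for every $L$, the set
\[
\{t\in[1,L/2]:\dist(\mu_{L,t},\cK_N)>\varepsilon\}
\]
is covered by $m$ intervals of the form $[2^i,2^{i+1}]$. Moreover,
\[
\lim_{t\to\infty}\lim_{L\to\infty}\dist(\mu_{L,t},\cK_N)=0 .
\]
\end{theorem}
\begin{proof}
By Propositions \ref{prop:mono} and \ref{prop:rigid}, there is $N$ with $\cC(q_0)\subset\cK_N$. We claim that for some $\delta>0$, the conditions
\[
1/\delta\le t\le\delta L,\qquad\widetilde\Theta(2t)-\widetilde\Theta(t)\le\delta
\]
imply $\dist(\mu_{L,s},\cK_N)\le\varepsilon$ for all $s\in[t,2t]$. Otherwise take counterexamples $(L_n,t_n,s_n)$ with $\delta\to0$, and apply Lemma \ref{lem:two} with $\ell=\infty$. By monotonicity, $\Theta_*$ is constant on $[1,2]$. By (d), a subsequence of $\mu_{L_n,s_n}$ converges to a translate of an element of $\cC(q_0)$, a contradiction.

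The function $\widetilde\Theta$ is nondecreasing and bounded independently of $L$. So it increases by more than $\delta$ on at most $C'/\delta$ dyadic intervals. At most $2\log_2(1/\delta)+2$ dyadic values of $t$ in $[1,L/2]$ violate the first condition. This gives $m$.

For the last statement, the inner limit exists by Lemma \ref{lem:unique}. Apply Lemma \ref{lem:two} to a limiting pair of infinite length and any $t_n\to\infty$. Then $\Theta_*\equiv\Theta_\infty$, so (d) applies.
\end{proof}

\subsection{A Single Lattice}
When $H$ is close to $1/2$, the modulation is already nearly maximal at a bounded distance from the endpoint. Monotonicity then identifies the pattern.

\begin{lemma}\label{lem:max}
There is $H_0>1/2$ such that $q_0=G(0)$ for all $H\in(1/2,H_0)$.
\end{lemma}
\begin{proof}
We first show that $\liminf_{H\downarrow1/2}q_0\ge1/12$. Fix a nonnegative $f_0\in C_c^\infty(0,1)$ and a large integer $T$. Let $f$ be the sum of $f_0(\cdot-i)$ over the integers $T+7\le i\le T+\sqrt T-1$. For any admissible pair of infinite length, $f$ is supported in a block starting in $[T,T+7]$.

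The function $\eta=-\one_{[0,\infty)}\sum_{j\ge0}f'(\cdot+j)$ belongs to $C_c^\infty$. It satisfies $\int_x^{x+1}\eta=f(x)$ for $x\ge0$, and $\int\eta=0$. By \eqref{eq:dual},
\[
\int f\,d\nu=\int\eta\,g\longrightarrow0\qquad\text{as }H\downarrow1/2,
\]
uniformly over such pairs. Also $\cE(f)\to\int(f')^2$ and $\epsilon(T)\to T^{-1/4}$. Since the constants $C$ stay bounded, Lemma \ref{lem:test} and Proposition \ref{prop:mono} give
\[
\liminf_{H\downarrow1/2}q_0\ge2\int f_0-\int(f_0')^2-O_{f_0}(T^{-1/4}).
\]
Let $T\to\infty$, and then let $f_0\to x(1-x)/2$ in $H_0^1(0,1)$. The right side tends to $1/12$.

Next we show that $\cC(q_0)\subset\cK_1$ for $H$ near $1/2$. Take $H_n\downarrow1/2$ and $p_n$ in the corresponding sets. The kernels $G$ converge uniformly to the kernel $G_0$ with $\beta=0$. Its maximum is $1/12$, attained only on $\Z$. By the first part, every limit point of $p_n$ therefore belongs to $\cK_1$. Along a subsequence, $V_{p_n}$ converges uniformly to a translate of $-G_0$. As $V_{p_n}$ is minimal on $\supp p_n$, this support eventually lies in an arc of $\R/\Z$ of length less than $1/2$.

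Up to a positive factor, $G=\int_0^\infty\tau^\beta(\vartheta_\tau-1)\,d\tau$, where $\vartheta_\tau$ is the heat kernel on $\R/\Z$. Hence $G'<0$ on $(0,1/2)$, while $G'(0)=0$. If $\supp p_n$ had two points in the arc, then $V_{p_n}'$ would be positive at its rightmost point. This is impossible at a minimum, so $p_n\in\cK_1$.

Finally, Lemma \ref{lem:two}(d), applied to a fixed pair of infinite length, shows that $\Theta_\infty=\|V_p\|^2$ for some $p\in\cC(q_0)$. Thus $\Theta_\infty=G(0)$.
\end{proof}

\begin{theorem}\label{thm:lattice}
Let $1/2<H<H_0$. If $t_n\to\infty$ and $t_n/L_n\to0$, then every limit point of $\mu_{L_n,t_n}$ has the form $\sum_{j\in\Z}\delta_{\theta+j}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:two} with $\ell=\infty$. By (b) and (c), $q_0\le\Theta_*\le G(0)$. Thus $\Theta_*\equiv G(0)$ by Lemma \ref{lem:max}, and (d) gives $p_1\in\cK_1$.
\end{proof}

Each endpoint therefore produces a lattice. If the length is tuned so that the two lattices agree, they fill the whole interval.

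\begin{theorem}\label{thm:perfect}
Let $1/2<H<H_0$. There are $\theta\in\R$ and $L_n\to\infty$ such that, for every $\varepsilon>0$,
\[
\mu_{L_n}\big((\theta-\varepsilon,\theta+\varepsilon)+\Z\big)\longrightarrow1 .
\]
\end{theorem}
\begin{proof}
We use limits of optimal measures from Lemma \ref{lem:two} with $t_n=L_n$, so that $\ell=1$. By \eqref{eq:macro}, it suffices to find a limit in which $p_\xi$ is a fixed element of $\cK_1$.

\emph{Step 1: limits at the endpoints.} We have
\[
\int_\xi^{1/2}(y-\xi)\br''(y)\,dy=\br(\xi)-\br(1/2)\le\xi^{-\beta}+C' .
\]
Hence (c), Lemma \ref{lem:max} and monotone convergence give
\begin{equation}\label{eq:deficit}
\int_0^{1/2}y^{-1-\beta}\big(G(0)-q(y)\big)\,dy\le C' .
\end{equation}
By (a), $(\br^2V')'=\br\br''(w-V)$ and $\|V'_{1/2}\|\le C'$. By (b), $\|w-V\|^2\le G(0)-q$. Cauchy--Schwarz and \eqref{eq:deficit} now give $\|V_\xi'\|\le C'\xi^{\beta/2-1}$ for $\xi\le1/2$. So $V_\xi$ has a limit $V_0=V_{p_0}$, with
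\begin{equation}\label{eq:rate}
\|V_\xi-V_0\|\le C'\xi^{\beta/2}.
\end{equation}
By (b) and \eqref{eq:deficit}, $\|V_0\|^2=G(0)$. Thus $p_0$ is supported on a single lattice $\theta+\Z$. The same holds at $\xi=1$, with a limit $p_1\in\cK_1$.

\emph{Step 2: if $p_0=p_1$, then $p_\xi$ is constant.} Put $w_*=G(0)+V_0$, which vanishes at $\theta$. For $x\in\supp p_\xi$ we have $w_\xi(x)=0\le w_\xi(\theta)$. Cauchy--Schwarz for Fourier series gives
\[
w_*(x)\le(w_*-w_\xi)(x)-(w_*-w_\xi)(\theta)\le\|w_\xi-V_0\|\sqrt{2w_*(x)} .
\]
Thus $w_*\le2\|w_\xi-V_0\|^2$ on $\supp p_\xi$. Set
\[
S(\xi)=\br(\xi)\int_{[0,1)}w_*\,dp_\xi=\br(\xi)\big(G(0)-\langle V_\xi,V_0\rangle\big)\ge0 .
\]
By (a) and $\|w\|^2\le G(0)$,
\[
S''=\br''\big(G(0)-\langle w,V_0\rangle\big)\ge\tfrac12\br''\|w-V_0\|^2\ge\tfrac14(\br''/\br)\,S .
\]
On the other hand, (b) and \eqref{eq:rate} give $S\le4\br\,(G(0)-q)+C'$ near $0$. By \eqref{eq:deficit}, the convex function $S$ has a finite limit at $0$. If this limit were positive, then $S''\ge c\xi^{-2}$ near $0$ for some $c>0$, and $S$ would be unbounded. Hence $S(0+)=0$. If $p_0=p_1$, we also have $S(1-)=0$. Convexity gives $S\equiv0$, and so $p_\xi\equiv p_0$.

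\emph{Step 3: choice of the lengths.} With $\Lambda(x)=(1-|x|)_+$, put
\[
\Xi(L,t)=\frac1{f_L(t)}\int\Lambda(x-t)e^{2\pi ix}\mu_L(dx).
\]
This function is continuous, by uniqueness of the optimal measure. By Theorem \ref{thm:lattice}, there are $T$ and $\delta_0$ such that on the convex region $T\le t\le\delta_0L$ we can write $\Xi=|\Xi|e^{2\pi i\varphi}$, where $|\Xi|\ge1/2$, $\varphi$ is continuous, and
\[
|\varphi(L,t)-\varphi(L,s)|\le1/10\qquad\text{for }|t-s|\le1 .
\]
By Lemma \ref{lem:unique}, $\Xi(L,T)$ converges as $L\to\infty$, so $\varphi(L,T)$ is bounded. For fixed $\delta\le\delta_0$, the continuous function $L-2\varphi(L,\delta L)$ therefore tends to infinity, and takes integer values at arbitrarily large $L$.

Symmetry gives $\Xi(L,L-t)=e^{2\pi iL}\,\overline{\Xi(L,t)}$. At the lengths just found, $\Xi(L,\delta L)=\Xi(L,L-\delta L)$. They thus produce a limit in which $p_\delta$ and $p_{1-\delta}$ have the same first Fourier coefficient. By \eqref{eq:rate}, the two endpoint lattices of this limit are within $C'\delta^{\beta/2}$ of each other.

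Let $\delta\to0$ and choose the lengths diagonally. The constant in \eqref{eq:rate} does not depend on the limit, so we obtain a limit with $\|V_\xi-V_{1-\xi}\|\le C'\xi^{\beta/2}$ for all $\xi\le1/2$. It has $p_0=p_1$, and Step 2 applies.
\end{proof}

\section{Brownian Motion and the Beta Law}
Two examples illustrate the transition at $H=1/2$.

\begin{example}
For $H=1/2$ we have $\Gamma=\Lambda$, and the problem belongs to the classical theory of convex correlation functions \cite{Hajek}. With $n=\lfloor L\rfloor$,
\[
\mu_L=\frac1{(n+1)(n+2)}\sum_{j=0}^n(n+1-j)(\delta_j+\delta_{L-j}).
\]
Indeed, $\sum_{j=0}^n(n+1-j)\Lambda(t-j)=n+1-t$ on $[0,n+1]$, so the potential is constant on $[0,L]$. Here each endpoint generates an exact lattice. If $L\notin\Z$, the second lattice has relative weight about $t/L$ near $t$. So even in this limiting case, a single lattice requires a restriction such as $t/L\to0$ or a special choice of $L$.
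\end{example}

\begin{example}
The total variation distance between $\mu_L$ and $f_L(t)\,dt$ tends to zero if and only if $H<1/2$. For $H<1/2$ this follows from Theorem \ref{thm:fluid}, and for $H=1/2$ from the previous example.

For $H>1/2$, fix a small $\varepsilon>0$ in Theorem \ref{thm:crystal}. One of the last $m+1$ dyadic intervals in $[1,L/2]$ has no exceptional point in its interior, and its mass under $f_L$ is bounded below independently of $L$. Tile it by intervals of length $3$. Since $\cK_N$ is compact and $\varepsilon$ is small, each tile near $t$ contains an interval of length $1/(8N)$ whose $\mu_L$-mass is at least $f_L(t)/(2N)$. Their union keeps the total variation distance away from zero. Thus crystallization involves a positive proportion of the mass for every $H>1/2$.
\end{example}

\section{Further Questions}
Several points remain open.

\begin{question}
Can one take $N(H)=1$ and $H_0=1$? Is every element of $\cC(q)$ supported on an arithmetic progression?
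\end{question}
\begin{question}
For general $H>1/2$, can the exceptional intervals in Theorem \ref{thm:crystal} be confined to $t$ of order $1$ and $t$ of order $L$?
\end{question}
\begin{question}
What is the phase $\theta$ in Theorem \ref{thm:perfect}? Does the conclusion of that theorem hold along integer lengths?
\end{question}
\begin{question}
If $L$ and $u$ grow together, how large must $u$ be for the location of the minimum to display the periodic structure of $\mu_L$?
\end{question}

\end{document}
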